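\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\gm}{gm}
\newcommand{\h}{\mathsf{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bg}{\bm\gamma}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\Sy}{\bm\Sigma_{\bm y}}

\begin{document}

\title{From Stationarity to Recovery: Kronecker-structured Sparse Bayesian Learning With One Extra Measurement per Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AM-KroSBL is an expectation-maximization algorithm that estimates a Kronecker-supported sparse vector from Kronecker-structured measurements. He and Joseph proved that it approaches the stationary points of its non-convex cost, which leaves open whether it finds the signal. We determine which stationary points it approaches. Consider three or more modes of length $N$, Gaussian coefficients, support sizes $s_i$ proportional to $N$, and a sufficiently small noise level. We show that, with high probability, $s_i+1$ measurements in mode $i$ suffice for the algorithm to identify the support and to match the oracle least-squares fit up to a lower-order term. With fewer measurements, the sparse solution is not unique. If one factor of the dictionary is square, the result holds from every positive starting point and for all factors with the unique representation property, however coherent. If all modes are compressed, it holds for Gaussian factors and a flat starting point. For noise-free data, the whole sequence converges to the unique global minimizer of the cost. One inner sweep per iteration is enough throughout.
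\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ignals} that depend on several parameters, such as angles and delays, are often expanded in a product of one-dimensional dictionaries. When few values of each parameter are active, the coefficients are supported on a Cartesian product. This leads to the linear model
\begin{equation}\label{eq.model}
\bm y=\bm H\bm x+\bm n,\qquad \bm H=\otimes_{i=1}^I\bm H_i,\qquad \bm H_i\in\mathbb C^{M_i\times N},
\end{equation}
where the support of $\bm x$ is an unknown set $\cS=\cS_1\times\dots\times\cS_I$ with $|\cS_i|=s_i$. We call the index $i$ a \emph{mode}.

Recovery guarantees for \eqref{eq.model} usually rest on the coherence or the restricted isometry constants of the factors \cite{duarte,caiafa,hj2}. A different approach is sparse Bayesian learning (SBL) \cite{wipf04}. He and Joseph \cite{hj} gave the prior variances a Kronecker structure (KroSBL). They estimated these variances by expectation-maximization (EM), with an inner loop of alternating minimization (AM). Their main guarantee \cite[Theorem~1]{hj} is that the resulting algorithm, AM-KroSBL, converges to the set of stationary points of the cost. For noiseless data and $\bm x=\otimes_i\bm x_i$, they also state the upper bound $\prod_i\binom N{M_i}$ on the number of local minima. Neither result relates the output of the algorithm to $\bm x$.

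A similar gap appears in recent work on unstructured SBL, which gives rates in the denoising case \cite{yu}, first-order optimality of accumulation points for other algorithms \cite{ollila}, and asymptotics along a selected stationary branch \cite{xiao}. More is known with multiple measurement vectors. The closest result is that of Wipf and Rao \cite{wipf07}: without noise, SBL has a unique stable fixed point if the active sources are exactly orthogonal. Khanna and Murthy \cite{khanna} study support recovery by likelihood maximization from many independent snapshots. Outside SBL, the subspace method MUSIC recovers a full-rank signal with $s$ active rows from $s+1$ measurements \cite{feng}, and it can be applied to each unfolding of $\bm y$. Finally, Franks \emph{et al.} \cite{franks} showed that a tensor of order at least three supplies enough fibers to estimate a Kronecker covariance from very few samples. We borrow this viewpoint. Their proof uses geodesic convexity, which is lost when the factors are confined to the cones generated by dictionaries. In \eqref{eq.model} there is one snapshot, and the ``sources'' seen by one mode are weighted by the hyperparameters of the other modes. They can therefore be far from orthogonal.

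\emph{Our contributions:} We strengthen the conclusion of \cite[Theorem~1]{hj} from stationarity to recovery.
\begin{itemize}
\item \emph{Inexact M-step:} Under the hypotheses of \cite[Theorem~1]{hj}, any positive number of AM sweeps per iteration suffices. The accumulation points also obey a sign condition at the boundary (Proposition~\ref{prop.em}).
\item \emph{Convergence guarantee:} For $I\geq3$, Gaussian coefficients, $s_i$ proportional to $N$, and small noise, AM-KroSBL finds $\cS$ and attains oracle accuracy as soon as $M_i\geq s_i+1$. For noise-free data, it converges to the global minimizer (Theorem~\ref{thm.main}).
\item \emph{Cost function analysis:} In the same setting, every local minimum below the starting cost identifies $\cS$. For noise-free data there is exactly one (Theorem~\ref{thm.minima}).
\end{itemize}
Thus the unmodified algorithm reaches the measurement threshold of MUSIC, without being told the sizes $s_i$.

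\emph{Notation:} We write $[N]=\{1,\dots,N\}$, $\bar M=\prod_iM_i$, and $\bar s=\prod_is_i$. The columns of $\bm H_i$ are $\bm h_{ij}$, and those of $\bm H$ are $\bm h_J$ with $J=(J_1,\dots,J_I)\in[N]^I$. The columns of $\bm H_i$ in $\cS_i$ form $\bm U_i$. With $\bm U=\otimes_i\bm U_i$ and $\bm\xi=\bm x_{\cS}$, we have $\bm H\bm x=\bm U\bm\xi$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $(\cdot)^\dagger$ denote the Euclidean or spectral norm, the Frobenius norm, and the pseudo-inverse. For a matrix, $|\cdot|$ is the determinant. A Hermitian matrix has positive and negative parts $\bm A_\pm\succeq0$. The matrix $\bm H_i$ has the \emph{unique representation property} (URP) if any $M_i$ of its columns are linearly independent.

\section{The KroSBL Cost and the AM-KroSBL Algorithm}
We recall the method of \cite{hj}. The prior on $\bm x$ is $\mathcal{CN}(\bm0,\bm\Gamma)$, where $\bm\Gamma=\diag(\bg)$, $\bg=\otimes_i\bg_i$, and $\bg_i=(\gamma_{ij})_{j\in[N]}\geq0$. Put
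\[
\bm\Gamma_i=\diag(\bg_i),\qquad \bS_i=\bm H_i\bm\Gamma_i\bm H_i^\h,\qquad \bS=\otimes_i\bS_i,\qquad \Sy=\sigma^2\bm I+\bS .
\]
The cost and the estimate of $\bm x$ are
\begin{equation}
\cL(\{\bg_i\})=\log|\Sy|+\bm y^\h\Sy^{-1}\bm y,\qquad \bm\mu=\bm\Gamma\bm H^\h\Sy^{-1}\bm y .
\end{equation}
The cost is minimized over the set $\mathcal C$ of non-negative tuples with $\|\bg_i\|=1$ for $i<I$. The positive tuples in $\mathcal C$ form $\mathcal C_+$.

At the $r$th iterate $\{\bg_i\}^{(r)}\in\mathcal C_+$, the E-step computes the posterior second moments
\begin{equation}\label{eq.d}
d_J=\gamma_J(1-\gamma_Jg_J),\qquad g_J=\bm h_J^\h\Sy^{-1}\bm h_J-|\bm h_J^\h\Sy^{-1}\bm y|^2 .
\end{equation}
With $\bm d$ fixed, the M-step decreases $Q=\sum_J(\log\gamma_J+d_J/\gamma_J)$. Starting from the current iterate, one \emph{sweep} performs
\begin{equation}\label{eq.am}
\gamma_{ij}\leftarrow N^{1-I}\sum_{J:J_i=j}\frac{d_J}{\prod_{l\neq i}\gamma_{lJ_l}},\qquad j\in[N],
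\end{equation}
for $i=1,\dots,I$ in turn. The factors are then rescaled into $\mathcal C_+$ without changing $\bg$. We allow any positive number of sweeps in each iteration. This includes the limit of infinitely many sweeps, which is the case analyzed in \cite{hj}. As in that analysis, there is no pruning and the outer loop is not stopped.

Let $\partial_{ij}\cL=\sum_{J:J_i=j}g_J\prod_{l\ne i}\gamma_{lJ_l}$ be the derivative with respect to $\gamma_{ij}$. A point is \emph{stationary} if $\gamma_{ij}\partial_{ij}\cL=0$ for all $i,j$. It is a \emph{Karush--Kuhn--Tucker (KKT) point} if, in addition, all $\partial_{ij}\cL\geq0$. Every local minimum on $\mathcal C$ is a KKT point.

\section{Theoretical Analysis}
We first study the iterates and then the local minima of the cost.

\subsection{Convergence of AM-KroSBL}
Stationarity places no condition on a hyperparameter that is zero, so a stationary point can omit true columns. The following result gives the additional information that we need.

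\begin{proposition}\label{prop.em}
Let $\sigma^2>0$, let $\bm H$ have no zero column, and start AM-KroSBL in $\mathcal C_+$. For any choice of the numbers of sweeps, the cost is non-increasing, and the set $\Omega$ of accumulation points is a non-empty, compact, connected set of stationary points. Moreover, for every mode $i$ and every $\mathcal A\subseteq[N]$, some point of $\Omega$ satisfies $\sum_{j\in\mathcal A}\partial_{ij}\cL\geq0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app.em}.
\end{proof}

Taking singletons for $\mathcal A$ shows that a convergent run ends at a KKT point. An analogous fact for variance component models appears in \cite{zhou}.

Our main result locates $\Omega$. Let $\bm x_{\mathsf{or}}$ be the oracle least-squares estimate, which equals $\bm U^\dagger\bm y$ on $\cS$ and zero elsewhere.

\begin{thm}\label{thm.main}
Fix $I\geq3$ and $\rho\in(0,1)$. There are $c,C,N_0>0$, depending only on $I$ and $\rho$, with the following property. Let $N\geq N_0$ and
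\begin{equation}\label{eq.sizes}
\rho N\leq s_i<M_i\leq N,\qquad i=1,\dots,I.
\end{equation}
Fix $\cS$, and let $\bm\xi\sim\mathcal{CN}(\bm0,\bm I)$ and $\bm n=\sigma\bm w$. Here $\bm w$ is either $\mathcal{CN}(\bm0,\bm I)$ or a fixed vector with $\|\bm w\|<1$, and $\bm H,\bm\xi,\bm w$ are independent. Consider either of the following settings:
\begin{itemize}
\item[(a)] Every $\bm H_i$ has the URP, at least one $\bm H_i$ is square, and the starting point is any point of $\mathcal C_+$.
\item[(b)] The $\bm H_i$ have independent $\mathcal{CN}(0,1/N)$ entries, and all entries of the starting vector $\bg^{(1)}$ lie in $[\rho,1/\rho]$.
\end{itemize}
With probability at least $1-e^{-cN}$, for every such starting point there exist $\sigma_0,K>0$ such that the following statements hold for all $\sigma\in(0,\sigma_0]$ and all choices of the numbers of sweeps.
\begin{itemize}
\item[i)] Every accumulation point of AM-KroSBL satisfies $K^{-1}\leq\gamma_{ij}\leq K$ for $j\in\cS_i$, and $\gamma_{ij}\leq K\sigma^2$ for $j\notin\cS_i$.
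\item[ii)] At every accumulation point,
\begin{equation}\label{eq.oracle}
\|\bm\mu-\bm x\|\leq K\sigma,\qquad \|\bm H(\bm\mu-\bm x_{\mathsf{or}})\|^2\leq C\sigma^2N\log N .
\end{equation}
\item[iii)] If $\|\bm w\|<1$, in particular for noise-free data, then $\cL$ has a unique global minimizer on $\mathcal C$. It satisfies $\supp(\bg_i)=\cS_i$ for all $i$, and the whole sequence converges to it.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app.main}.
\end{proof}

The condition $M_i\geq s_i+1$ is needed for the sparse solution to be unique. If $M_i\leq s_i<N$, then by the URP any other $s_i$ columns of $\bm H_i$ also span $\mathbb C^{M_i}$. Hence $\bm H\bm x$ has an exact representation on a different product set of the same dimensions.

For Gaussian noise, the oracle's own error $\|\bm H(\bm x_{\mathsf{or}}-\bm x)\|^2$ has mean $\sigma^2\bar s\geq\sigma^2(\rho N)^I$. The second bound in \eqref{eq.oracle} is therefore a vanishing fraction of it, with a constant that does not depend on the dictionary. Setting (a) includes Vandermonde steering matrices on arbitrary grids with distinct nodes. By rescaling the columns, it also covers coefficients drawn from any KroSBL prior with support $\cS$.

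The constants $\sigma_0$ and $K$ depend on $\bm H,\bm\xi,\bm w$ and the starting point. They come from a compactness argument, and we do not estimate them. For Gaussian noise, we do not claim that the accumulation point is unique or globally optimal.

\subsection{Local minima of the cost}
The same analysis describes the cost below its starting value.

\begin{thm}\label{thm.minima}
In Theorem~\ref{thm.main}, $\sigma_0$ and $K$ can be chosen so that i) and ii) also hold at every KKT point whose cost is at most that of the starting point. If $\|\bm w\|<1$, there is exactly one such point, namely the global minimizer.
\end{thm}
\begin{proof}
See Appendix~\ref{app.main}.
\end{proof}

So for noise-free data only one local minimum is within reach of a descent method. The bound $\prod_i\binom N{M_i}$ in \cite[Theorem~3]{hj} concerns $\bm x=\otimes_i\bm x_i$, which is a different signal model.

The mechanism behind both theorems is as follows. As $\sigma\to0$, each mode of a stationary point either has the true support or has a nonsingular covariance $\bS_i$. We show that some mode spreads its weight over many fibers of $\bm\xi$, and we call it an anchor. A square factor is always an anchor, and in setting (b) the bound on the cost produces one. Given an anchor, the KKT conditions force every mode to spread its weight. Concentration then becomes accurate enough to detect a single surplus dimension.

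\section{Conclusion}
We showed that, at small noise levels, AM-KroSBL recovers Kronecker-supported Gaussian vectors from $s_i+1$ measurements per mode. For noise-free data it converges to the global minimizer of its cost. Our argument does not cover two modes, sublinear support sizes, or the rank-one coefficients of the channel model in \cite{hj}. These cases, an explicit value of $\sigma_0$, and the SVD-based variant in \cite{hj} are left for future work.

\appendices
\section{Proof of Proposition~\ref{prop.em}}\label{app.em}
All limits in this appendix are taken as $r\to\infty$. The function $Q$ is strictly convex and coercive in $\log\bg$, which ranges over a linear space. By \cite[Proposition~1]{hj}, an infinite inner loop converges to the set of stationary points of $Q$ in $\mathcal C_+$, hence to its unique minimizer. In that case we append one more sweep, which changes nothing. Thus every iteration has a first and a last sweep.

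Let $\epsilon_r$ be the decrease of $\cL$ in iteration $r$. By the EM inequality \cite{wu}, $\epsilon_r$ is at least the decrease of $Q$, so $\epsilon_r\geq0$. Since $\tr\bS=\sum_J\gamma_J\|\bm h_J\|^2$, the cost is coercive on $\mathcal C$. Hence the iterates and the $g_J$ are bounded, and $\sum_r\epsilon_r<\infty$. Also, $d_J/\gamma_J$ is bounded away from zero, because it dominates a diagonal entry of $(\bm I+\sigma^{-2}\bm\Gamma^{1/2}\bm H^\h\bm H\bm\Gamma^{1/2})^{-1}$.

Let $\{\bg_i\}$ be the $r$th iterate, and write the entries of the inner iterates as $\gamma_{ij}\eta_{ij}$. We can postpone all rescalings to the end of the iteration, as they do not affect the Kronecker products. By \eqref{eq.d}, the update \eqref{eq.am} reads
\begin{equation}\label{eq.eta}
\eta_{ij}=c_i(1-\gamma_{ij}\zeta_{ij}),\qquad
c_i=\prod_{l\neq i}\Big(\frac1N\sum_k\eta_{lk}^{-1}\Big),\qquad
\zeta_{ij}=\sum_{J:J_i=j}g_J\prod_{l\neq i}\frac{\gamma_{lJ_l}\,\eta_{lJ_l}^{-1}}{\sum_k\eta_{lk}^{-1}} .
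\end{equation}
An update that multiplies the entries of one factor by $z_1,\dots,z_N$ decreases $Q$ by $N^{I-1}\sum_j(z_j-1-\log z_j)$. So in the first sweep $\eta_{ij}\to1$, $c_i\to1$, and
\begin{equation}\label{eq.zeta}
\zeta_{ij}=N^{1-I}\partial_{ij}\cL+o(1).
\end{equation}
Therefore $\gamma_{ij}\partial_{ij}\cL\to0$, and all accumulation points are stationary.

The numbers $\gamma_{ij}\partial_{ij}\cL$ are also the derivatives of $Q$ with respect to $\log\eta_{ij}$ at $\bm\eta=\bm 1$. As a function of $\log(\otimes_i\bm\eta_i)$, $Q$ is thus convex, uniformly strongly convex on the unit ball, and has a gradient at the origin that tends to zero. Its sublevel set through the origin shrinks to the origin. Hence $\otimes_i\bm\eta_i\to\bm1$ uniformly over the inner iterates, and \eqref{eq.zeta} holds in every sweep. The distance between consecutive outer iterates tends to zero, so the compact set $\Omega$ is connected.

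Now suppose that $\sum_{j\in\mathcal A}\partial_{ij}\cL<0$ everywhere on $\Omega$. With $\gm$ denoting the geometric mean of the entries, put
\[
a_r=\sum_{j\in\mathcal A}\gamma_{ij}^{-1},\qquad b_r=\prod_{l\neq i}\gm(\bg_l).
\]
The ratio $a_r/b_r$ is unchanged by rescalings that preserve $\bg$. Consider the last update of mode $i$ in iteration $r$. By \eqref{eq.eta}, \eqref{eq.zeta}, and $\gamma_{ij}\zeta_{ij}\to0$, there is $\omega>0$ such that, for large $r$,
\[
\sum_{j\in\mathcal A}\frac1{\gamma_{ij}\eta_{ij}}
=\frac1{c_i}\sum_{j\in\mathcal A}\Big(\frac1{\gamma_{ij}}+\frac{\zeta_{ij}}{1-\gamma_{ij}\zeta_{ij}}\Big)\leq\frac{a_r-\omega}{c_i}.
\]
The inequality of arithmetic and geometric means gives $c_i\prod_{l\ne i}\gm(\bm\eta_l)\geq1$ at this moment. After any update, $\sum_Jd_J/\gamma_J=N^I$. So the remaining updates change $Q$ only through $\sum_J\log\gamma_J$, and they multiply $\prod_{l\neq i}\gm(\bm\eta_l)$ by at least $e^{-\epsilon_r}$. Consequently,
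\[
0<\frac{a_{r+1}}{b_{r+1}}\leq e^{\epsilon_r}\Big(\frac{a_r}{b_r}-\frac{\omega}{b_r}\Big).
\]
Since $b_r$ is bounded above and $\sum_r\epsilon_r<\infty$, the positive sequence $\exp(-\sum_{q<r}\epsilon_q)\,a_r/b_r$ eventually drops by a fixed amount at every step. This is a contradiction. \hfill$\square$

\section{Proof of Theorems~\ref{thm.main} and \ref{thm.minima}}\label{app.main}
The constants $c,C>0$ depend only on $I$ and $\rho$, and $N$ is large in terms of them. The constant $K$ may also depend on the data and on the sequence under study, but not on $\sigma$. All three may change from line to line. We condition on $\bm H$, whose factors have the URP (almost surely in setting (b)). We put $\nu_i=\bar s/s_i\geq(\rho N)^{I-1}$.

For $s_i\times s_i$ matrices $\bm G_i$, define the multilinear form
\[
T(\bm G_1,\dots,\bm G_I)=\bm\xi^\h(\otimes_i\bm G_i)\bm\xi .
\]
It is monotone in each argument on positive semidefinite tuples. When the tuple is clear, we write $T$ for its value and $T_i(\bm A)$ for the value with $\bm G_i$ replaced by $\bm A$.

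\subsection{Uniform concentration}
Call a family of Hermitian matrices of order at most $N^I$ \emph{small} if, for every fixed $a>0$, it has an $N^{-a}$-net in the Frobenius norm of size $e^{O(N\log N)}$.

A family is small if its entries are bounded by $N^{O(1)}$ and are rational functions, with positive denominators and of degree $N^{O(1)}$, in $O(N)$ real parameters. To see this, round the real and imaginary parts to a grid of mesh $N^{-O(1)}$. The result is determined by the signs of $N^{O(1)}$ polynomials. By \cite{warren,pollack}, $p$ real polynomials of degree at most $d$ in $q\leq p$ variables have at most $(O(dp/q))^q$ sign patterns, whatever their coefficients.

\begin{lemma}\label{lem.conc}
Let $\bm z\sim\mathcal{CN}(\bm0,\bm I)$. For a small family there is $D=O(N\log N)$ such that, with probability at least $1-e^{-cN}$, every member $\bm A$ satisfies
\begin{equation}\label{eq.conc}
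\pm(\bm z^\h\bm A\bm z-\tr\bm A)\leq\sqrt D\,\|\bm A\|_F+D(1+\|\bm A_\pm\|).
\end{equation}
\end{lemma}
\begin{proof}
We use the Chernoff argument of \cite{laurent}. If $\bm A$ has eigenvalues $\lambda_k$ and $0\leq\tau<1/\|\bm A_+\|$, then
\[
\log\mathbb Ee^{\tau(\bm z^\h\bm A\bm z-\tr\bm A)}=\sum_k\big(-\tau\lambda_k-\log(1-\tau\lambda_k)\big)\leq\frac{\tau^2\|\bm A\|_F^2}{2(1-\tau\|\bm A_+\|)} .
\]
So the deviation exceeds $\sqrt{2t}\|\bm A\|_F+t\|\bm A_+\|$ with probability at most $e^{-t}$. Apply this to $\pm\bm A$ on an $N^{-2I}$-net with $t=O(N\log N)$. On the event $\|\bm z\|^2\leq2N^I$, passing from the net to the family costs $o(1)$.
\end{proof}

We apply the lemma to one family for $\bm\xi$ and, if $\bm w$ is Gaussian, to one family for $\bm w$.

\emph{The family for $\bm\xi$.} Let $\mathcal G_i$ consist of the matrices of trace $s_i$ that are either non-negative diagonal or multiples of $\bm U_i^\h\bS_i^{-1}\bm U_i$ with $\bS_i$ nonsingular. For $\bm G\in\mathcal G_i$, let $\hat{\bm G}$ be obtained by capping the eigenvalues at $N^{1/3}$. For $\cB\subseteq[N]$, let $\bm\Pi_{\cB}^\perp$ be the projection onto the orthogonal complement of $\{\bm h_{ij}:j\in\cB\}$. Fix a projection $\bm P_{i,\cB}$ onto $\lceil s_i/4\rceil$ leading eigenvectors of $\bm U_i^\h\bm\Pi_{\cB}^\perp\bm U_i$. Let $\mathcal P_i$ consist of these projections and the coordinate projections of rank at least $s_i/4$, so that $|\mathcal P_i|\leq2^{N+1}$. We take all Kronecker products whose $i$th factor is in $\mathcal P_i$ or is one of $\bm G$, $\bm G^2$, $\bm G^2-\bm G$, $\hat{\bm G}$ with $\bm G\in\mathcal G_i$. This family is small, because $\mathcal G_i$ is small and the operations involved are $N^{O(1)}$-Lipschitz in the Frobenius norm.

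\emph{The family for $\bm w$.} Put $\bm\Phi=\bS\Sy^{-1}$ and $\bm u=\Sy^{-1}\bm U\bm\xi$. For a mode $i$ and a vector $\bm v\geq0$, put
\[
\bm F=\bm H_i\diag(\bm v)\bm H_i^\h,\qquad
\bm E=\bS_1\otimes\dots\otimes\bm F\otimes\dots\otimes\bS_I,\qquad
\bm R=\sigma^2\Sy^{-1}\bm E\Sy^{-1},
\]
with $\bm F$ in position $i$. We take all $\bm R$ with $\bm E\preceq\bS$, for which $0\preceq\bm R\preceq\bm\Phi-\bm\Phi^2$, and all matrices $(\bm\Phi-\bm U\bm U^\dagger)^2$. They have norm at most one and are rational in $(\{\bg_i\},\bm v,\sigma^2)$, so the family is small.

We fix one $D=CN\log N$ for both families and assume \eqref{eq.conc} from now on. Since $I\geq3$, we have $D=o(\nu_i)$.

\subsection{Stationary points at small noise levels}
Differentiating the cost gives
\begin{equation}\label{eq.der}
\sum_jv_j\partial_{ij}\cL=\tr(\Sy^{-1}\bm E)-\|\bm E^{1/2}(\bm u+\sigma\Sy^{-1}\bm w)\|^2,\qquad
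\tr(\Sy^{-1}\bm E)=\kappa+\tr\bm R,
\end{equation}
where $\kappa=\tr(\bm\Phi\Sy^{-1}\bm E)$. Let $a_1\geq a_2\geq\cdots$ be the eigenvalues of $\bS_i$, with orthonormal eigenvectors $\bm f_p$. Let $b_q$ be the eigenvalues of $\otimes_{l\neq i}\bS_l$. With $\phi(z)=z/(\sigma^2+z)$,
\begin{equation}\label{eq.kappa}
\kappa=\sum_q\sum_{p:a_p>0}\phi(a_pb_q)^2\,\frac{\bm f_p^\h\bm F\bm f_p}{a_p}.
\end{equation}

An \emph{admissible sequence} consists of noise levels $\sigma\to0$ and, for each of them, a stationary point in $\mathcal C$ whose cost is at most that of the starting point. For $\sigma\leq1$, this cost is at most
\begin{equation}\label{eq.level}
L_0=\log|\bm I+\bm H\bm\Gamma^{(1)}\bm H^\h|+\bm x^\h(\bm\Gamma^{(1)})^{-1}\bm x+\|\bm w\|^2 .
\end{equation}
In this subsection $N$ is fixed, limits are taken along the sequence, and a superscript $\circ$ marks a limit.

\begin{lemma}\label{lem.limit}
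Almost surely on the event \eqref{eq.conc}, every admissible sequence has a convergent subsequence along which $\Sy^{-1}\bm U$ and all $\bS_i^\dagger\bm U_i$ converge, and each mode is of one of two types:
\begin{itemize}
\item \emph{identified:} $\supp(\bg_i^\circ)=\cS_i$ and $\gamma_{ij}\leq K\sigma^2$ for $j\notin\cS_i$, with these entries eventually zero if $\|\bm w\|<1$;
\item \emph{full:} $M_i<N$ and $\bS_i^\circ$ is nonsingular.
\end{itemize}
Let $m_i=\rank\bS_i^\circ\in\{s_i,M_i\}$, let $\bm\Pi_i$ project onto the $m_i$ leading eigenvectors of $\bS_i$, and let $\bm\Pi=\otimes_i\bm\Pi_i$. Then
\begin{equation}\label{eq.phi}
\limsup\|\bm\Phi-\bm\Pi\|_F^2\leq4ID .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: Columns that receive no signal.} Let $\bm v$ be the restriction of $\bg_i$ to an index set. Then $\bm E\preceq\bS$, and the derivative \eqref{eq.der} vanishes. Also $\|\bm R\|_F^2\leq\tr(\bm R\bm\Phi)\leq\kappa$. If $\bm u^\h\bm E\bm u\to0$, then
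\[
\kappa=\bm w^\h\bm R\bm w-\tr\bm R+o(1)\leq\sqrt{D\kappa}+2D+o(1).
\]
The inequality is \eqref{eq.conc} for Gaussian $\bm w$, and it is trivial for $\|\bm w\|<1$. Thus
\begin{equation}\label{eq.nosignal}
\bm u^\h\bm E\bm u\to0\quad\Longrightarrow\quad\limsup\kappa\leq4D .
\end{equation}

\emph{Step 2: The signal is covered.} For a matrix $\bm A$ of full row rank and a positive diagonal $\bm\Lambda$, the matrix $\bm\Lambda\bm A^\h(\bm A\bm\Lambda\bm A^\h)^{-1}$ is a convex combination of the zero-padded inverses of the nonsingular maximal square submatrices of $\bm A$. This follows from the Cauchy--Binet formula \cite{bental}; see also \cite{stewart}. Applying it to $[\bm H\ \bm I]$ and $[\bm H_i\ \bm I]$, and using continuity, gives
\begin{equation}\label{eq.stewart}
\|\bm\Gamma\bm H^\h(\tau\bm I+\bS)^{-1}\|\leq K,\qquad \|\bm\Gamma_i\bm H_i^\h(\tau\bm I+\bS_i)^{-1}\|\leq K
\end{equation}
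for all $\tau>0$ and all non-negative hyperparameters.

Let $t_i\geq0$ be the largest number such that the span of $\{\bm h_{ij}:\gamma_{ij}\geq t_i\}$ contains $\range\bm U_i$, and let $t=\prod_it_i$. By maximality, there is a unit vector $\bm\alpha_i$ orthogonal to $\{\bm h_{ij}:\gamma_{ij}>t_i\}$ with $\bm U_i^\h\bm\alpha_i\neq\bm0$. It can be taken from a finite list that is independent of $\bm\xi$. Almost surely, $\bm\alpha=\otimes_i\bm\alpha_i$ satisfies $\bm\alpha^\h\bm U\bm\xi\neq0$ for all choices from these lists. Hence, for small $\sigma$,
\begin{equation}\label{eq.fit}
\bm y^\h\Sy^{-1}\bm y\geq\frac{|\bm\alpha^\h\bm y|^2}{\bm\alpha^\h\Sy\bm\alpha}\geq\frac1{K(\sigma^2+t)} .
\end{equation}
The left side is at most $L_0+\bar M\log\sigma^{-2}$, so $t\geq1/(K\log\sigma^{-2})$. Expanding $\bm U_i$ in the columns with $\gamma_{ij}\geq t_i$ and using \eqref{eq.stewart}, we obtain
\begin{equation}\label{eq.cover}
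\bS_i\succeq t_i\bm U_i\bm U_i^\h/K,\qquad \|\bS_i^\dagger\bm U_i\|\leq K/t_i,\qquad \|\Sy^{-1}\bm U\|\leq K/t .
\end{equation}
In particular, $\sigma\|\bm u\|\to0$. Stationarity with $\bm v=\bg_i$ now gives
\[
\bm y^\h\Sy^{-1}\bm y=\tr\bm\Phi+\sigma^2\|\Sy^{-1}\bm y\|^2\leq\bar M+(\sigma\|\bm u\|+\|\bm w\|)^2\leq K .
\]
By \eqref{eq.fit}, $t\geq1/K$.

\emph{Step 3: Boundedness.} Pass to a subsequence along which each $\gamma_{ij}t/t_i$ is bounded or tends to infinity. Suppose that, in some mode $i$, the set $\mathcal A$ of indices of the second kind is non-empty. Let $\bm v$ be the restriction of $\bg_i$ to $\mathcal A$. Expand $\bm U\bm\xi$ in the eigenvectors of $\otimes_{l\neq i}\bS_l$, with coefficients $\bm y_q\in\mathbb C^{M_i}$. By \eqref{eq.cover}, $\bm y_q=\bm0$ when $b_q=0$, and $\sum_{b_q>0}\|\bm y_q\|^2/b_q\leq Kt_i/t$. So \eqref{eq.stewart} yields
\[
\bm u^\h\bm E\bm u=\sum_{j\in\mathcal A}\sum_{b_q>0}\frac{|b_q\gamma_{ij}\bm h_{ij}^\h(\sigma^2\bm I+b_q\bS_i)^{-1}\bm y_q|^2}{b_q\gamma_{ij}}\leq\sum_{j\in\mathcal A}\frac{Kt_i}{\gamma_{ij}t}\to0 .
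\]
On the other hand, $a_1t/t_i\to\infty$ and $\|\bS_i-\bm F\|\leq Kt_i/t$, so $\bm f_1^\h\bm F\bm f_1/a_1\to1$. By \eqref{eq.cover}, at least $\nu_i$ of the $b_q$ are at least $t/(Kt_i)$. Then \eqref{eq.kappa} gives $\liminf\kappa\geq\nu_i>4D$, contradicting \eqref{eq.nosignal}.

Thus $t_i\leq\max_j\gamma_{ij}\leq Kt_i/t$ in every mode, and so $1/K\leq t\leq K$. The normalization in $\mathcal C$ places $t_1,\dots,t_{I-1}$, and hence $t_I$, in $[1/K,K]$. So the sequence is bounded. By \eqref{eq.cover}, we can pass to a subsequence with the stated limits, and $\range\bm U_i\subseteq\range\bS_i^\circ$. Define the positive definite matrices
\begin{equation}\label{eq.G}
\bm G_i=\bm U_i^\h(\bS_i^\circ)^\dagger\bm U_i .
\end{equation}
The limits of $\Sy^{-1}\bm U$ and $\bS_i^\dagger\bm U_i$ solve $\bS^\circ\bm Y=\bm U$ and $\bS_i^\circ\bm Y=\bm U_i$, respectively. Therefore
\begin{equation}\label{eq.signal}
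\bm U_i^\h\bS_i^\dagger\bm U_i\to\bm G_i,\qquad
\bm U^\h\Sy^{-1}\bm y\to(\otimes_i\bm G_i)\bm\xi,\qquad
\bm u^\h\bm E\bm u\to T_i\big(\bm U_i^\h(\bS_i^\circ)^\dagger\bm F^\circ(\bS_i^\circ)^\dagger\bm U_i\big),
\end{equation}
where the last limit holds whenever $\bm F\to\bm F^\circ$ with $\range\bm F^\circ\subseteq\range\bS_i^\circ$.

\emph{Step 4: The two types.} Suppose mode $i$ is not full. By the URP, the columns in $\supp(\bg_i^\circ)$ are linearly independent and include those in $\cS_i$. Independence gives $\bm h_{ij}^\h(\bS_i^\circ)^\dagger\bm h_{ik}=0$ for distinct $j,k\in\supp(\bg_i^\circ)$. Let $\bm v$ be the restriction of $\bg_i$ to the complement of $\cS_i$. Then $\bm u^\h\bm E\bm u\to0$ by \eqref{eq.signal}. The numbers $\bm f_p^\h(\bS_i-\bm F)\bm f_p/a_p$ lie in $[0,1]$ and sum to at most $s_i$, while $\phi(a_pb_q)$ is non-increasing in $p$. So \eqref{eq.kappa} and \eqref{eq.nosignal} give
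\begin{equation}\label{eq.tail}
\limsup\sum_q\sum_{p>s_i}\phi(a_pb_q)^2\leq4D .
\end{equation}
At least $\nu_i$ of the $b_q$ are at least $1/K$. Hence $\phi(a_{s_i+1}/K)\leq1/2$ eventually, that is, $a_{s_i+1}\leq K\sigma^2$. For $j\notin\cS_i$, the $s_i+1\leq M_i$ columns in $\cS_i\cup\{j\}$ are independent, so $a_{s_i+1}\geq\gamma_{ij}/K$. Thus $\gamma_{ij}\leq K\sigma^2$.

Next take $\bm v=\bm e_j$ with $j\notin\cS_i$. Let $\bm\alpha$ be the product of a unit vector orthogonal to $\range\bm U_i$ but not to $\bm h_{ij}$ and a leading eigenvector of $\otimes_{l\ne i}\bS_l$. Then $\tr(\Sy^{-1}\bm E)\geq\bm\alpha^\h\bm E\bm\alpha/\bm\alpha^\h\Sy\bm\alpha\geq1/(K\sigma^2)$. Meanwhile, $\bm u^\h\bm E\bm u\leq K$ and $\bm w^\h\bm R\bm w\leq\|\bm w\|^2\tr(\Sy^{-1}\bm E)$. If $\|\bm w\|<1$, then \eqref{eq.der} gives $\partial_{ij}\cL>0$ eventually, and stationarity forces $\gamma_{ij}=0$.

Finally, $\bm\Phi\bm\Pi-\bm\Pi\to0$. Summing \eqref{eq.tail} over the identified modes gives \eqref{eq.phi}.
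\end{proof}

\begin{lemma}\label{lem.kkt}
Consider a subsequence as in Lemma~\ref{lem.limit}, with $\bm G_i$ as in \eqref{eq.G}. If mode $i$ is identified, then $\bm G_i$ is diagonal and
\begin{equation}\label{eq.slice}
[\bm G_i]_{jj}\,T_i(\bm e_j\bm e_j^\h)\geq T/(2s_i)\quad\text{for all }j .
\end{equation}
There is $\delta=CD/N^I$ such that every mode with $\sum_{j\in\cS_i}\partial_{ij}\cL\geq0$ along the subsequence satisfies
\begin{equation}\label{eq.nodescent}
T_i(\bm G_i^2)\leq T\,\big(\tr\bm G_i/m_i+\delta\|\bm G_i\|\big).
\end{equation}
Both inequalities are invariant under separate positive rescalings of $\bm G_1,\dots,\bm G_I$.
\end{lemma}
\begin{proof}
Fix a non-zero $\bm v\geq0$, supported on $\cS_i$ if mode $i$ is identified. Put $\bm A=(\bS^\dagger)^{1/2}\bm E(\bS^\dagger)^{1/2}$ and $\bar m=\prod_lm_l$. By \eqref{eq.signal}, or by continuity in a full mode, $\|\bm A\|$ tends to the largest eigenvalue $\lambda$ of $(\bS_i^\circ)^\dagger\bm F$. We estimate the terms of \eqref{eq.der}.

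First, $\kappa=\tr(\bm\Phi^2\bm A)$ differs from $\tr(\bm\Pi\bm A)$ by at most $4ID\lambda+o(1)$, by \eqref{eq.phi}. Moreover, $\tr(\bm\Pi\bm A)\to(\bar m/m_i)\tr((\bS_i^\circ)^\dagger\bm F)$. Second, $\bm E\Sy^{-1}=(\bm I\otimes\bm F\bS_i^\dagger\otimes\bm I)\bm\Phi$ is bounded, so the cross term $\sigma\bm u^\h\bm E\Sy^{-1}\bm w$ tends to zero. Third, $\bm R\preceq\|\bm A\|(\bm\Phi-\bm\Phi^2)$. For Gaussian $\bm w$, \eqref{eq.conc} and \eqref{eq.phi} give $|\bm w^\h\bm R\bm w-\tr\bm R|\leq CD\lambda+o(1)$. For $\|\bm w\|<1$, we have $\bm\Phi-\bm\Pi\to0$, so $\bm R\to0$ and the same bound holds. Altogether,
\[
\limsup\Big|\sum_jv_j\partial_{ij}\cL-\frac{\bar m}{m_i}\tr\big((\bS_i^\circ)^\dagger\bm F\big)+T_i\big(\bm U_i^\h(\bS_i^\circ)^\dagger\bm F(\bS_i^\circ)^\dagger\bm U_i\big)\Big|\leq CD\lambda .
\]

The choice $\bm v=\bg_i^\circ$ and stationarity give $|T-\bar m|\leq CD$, so $T\geq cN^I$. In an identified mode, $\bm G_i=\diag(1/\gamma_{ij}^\circ:j\in\cS_i)$. There, $\bm v=\gamma_{ij}^\circ\bm e_j$ gives $[\bm G_i]_{jj}T_i(\bm e_j\bm e_j^\h)\geq\bar m/s_i-CD$, which implies \eqref{eq.slice}. Under the sign hypothesis, the indicator vector of $\cS_i$ gives
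\[
T_i(\bm G_i^2)\leq(\bar m/m_i)\tr\bm G_i+CD\|\bm G_i\| .
\]
Since $\bar m\leq T+CD$ and $\tr\bm G_i/m_i\leq\|\bm G_i\|$, this implies \eqref{eq.nodescent}.
\end{proof}

\subsection{An anchor rules out full modes}
A tuple with $\bm G_i\in\mathcal G_i$ is \emph{anchored} if, for some mode $a$, some $\bm P\in\mathcal P_a$, and some $\beta>0$,
\begin{equation}\label{eq.anchor}
\bm G_a\succeq\beta\bm P,\qquad T\leq\beta N^{I+1/4}.
\end{equation}
Taking traces shows that $\beta\leq4$.

We need two more bounds. With probability at least $1-e^{-cN}$, they hold as written and with any other mode in the role of mode $1$:
\begin{align}
T(\bm I,\bm A_2,\dots,\bm A_I)&\leq CN\textstyle\prod_{l\geq2}\tr\bm A_l&&\text{for all }\bm A_l\succeq0,\label{eq.upper}\\
T(\bm P,\bm G_2,\dots,\bm G_I)&\geq cN^I&&\text{for all }\bm P\in\mathcal P_1,\ \bm G_l\in\mathcal G_l .\label{eq.lower}
\end{align}
By multilinearity, \eqref{eq.upper} reduces to $|(\otimes_l\bm\alpha_l)^\h\bm\xi|^2\leq CN$ for all unit vectors $\bm\alpha_l$. This follows from a union bound over $1/(2I)$-nets of the spheres, as in \cite{tomioka}.

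For \eqref{eq.lower}, the Cauchy--Binet formula writes the adjugate of $\bS_l$ as $\sum_{|\cB|=M_l-1}(\prod_{j\in\cB}\gamma_{lj})\bm n_{\cB}\bm n_{\cB}^\h$, where the cofactor vectors $\bm n_{\cB}$ depend only on $\bm H_l$. So every member of $\mathcal G_l$ is $s_l$ times a convex combination of matrices $\bm\alpha_l\bm\alpha_l^\h$, with $\bm\alpha_l$ in a fixed list of at most $2^{N+1}$ unit vectors. For fixed choices, $T(\bm P,\bm\alpha_2\bm\alpha_2^\h,\dots,\bm\alpha_I\bm\alpha_I^\h)$ is a sum of $k\geq\rho N/4$ independent standard exponential variables. It is below $cN$ with probability at most $(ecN/k)^k$. For small $c$, a union bound over the at most $I2^{I(N+1)}$ choices proves \eqref{eq.lower}.

\begin{lemma}\label{lem.core}
Assume \eqref{eq.conc}, \eqref{eq.upper}, and \eqref{eq.lower}. Suppose an anchored tuple satisfies \eqref{eq.nodescent} in every mode, with integers $s_i\leq m_i\leq N$. Then $m_i=s_i$ for all $i$.
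\end{lemma}
\begin{proof}
Here asymptotic notation refers to $N\to\infty$. Let the anchor be mode $1$. Since $\delta\|\bm G_i\|\leq\delta N=o(1)$, we have $T_i(\bm G_i^2)\leq2T$ for all $i$.

\emph{Step 1: Capping keeps a constant part of the trace.} We have $\bm G_2\preceq\hat{\bm G}_2+N^{-1/3}\bm G_2^2$. By \eqref{eq.anchor}--\eqref{eq.lower},
\[
cN^I\leq T(\bm P,\hat{\bm G}_2,\bm G_3,\dots,\bm G_I)+N^{-1/3}\beta^{-1}T_2(\bm G_2^2)\leq CN^{I-1}\tr\hat{\bm G}_2+2N^{I-1/12}.
\]
Hence $\tr\hat{\bm G}_2\geq cN$, and likewise $\tr\hat{\bm G}_l\geq cN$ for every $l\geq2$.

\emph{Step 2: Second moments.} Fix $i$. Let $\bm A$ be $\bm P\otimes\hat{\bm G}_2\otimes\dots\otimes\hat{\bm G}_I$ with its $i$th factor replaced by $\bm G_i^2$. Then $\tr\bm A\geq cN^{I-1}\tr\bm G_i^2\geq cN^I$. Each of the other $I-1\geq2$ factors $\bm Y$ satisfies $\|\bm Y\|_F/\tr\bm Y\leq(\|\bm Y\|/\tr\bm Y)^{1/2}\leq CN^{-1/3}$. So $\|\bm A\|_F\leq CN^{-2/3}\tr\bm A$. Since $\bm A_-=\bm0$, \eqref{eq.conc} gives $\bm\xi^\h\bm A\bm\xi\geq\frac12\tr\bm A$.

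By monotonicity, $\bm\xi^\h\bm A\bm\xi$ is at most $2T$ if $i=1$, and at most $2T/\beta$ otherwise. Both are at most $8N^{I+1/4}$. Therefore
\begin{equation}\label{eq.frob}
\|\bm G_i\|_F\leq CN^{5/8}\quad\text{for all }i .
\end{equation}
As $DN^{5I/8}=o(N^I)$ for $I\geq3$, \eqref{eq.conc} now gives $T=(1+o(1))\bar s$.

\emph{Step 3: Detecting one surplus dimension.} Put $\Delta_i=\|\bm G_i-\bm I\|_F$. Let $\bm A_i$ be $\otimes_l\bm G_l$ with its $i$th factor replaced by $\bm G_i^2-\bm G_i$. Then
\[
\tr\bm A_i=\nu_i\Delta_i^2,\qquad
\|\bm A_i\|_F\leq\Delta_i(1+\Delta_i)\prod_{l\neq i}\|\bm G_l\|_F,\qquad
\|(\bm A_i)_-\|\leq\prod_{l\neq i}(1+\Delta_l).
\]
We bound $\bm\xi^\h\bm A_i\bm\xi=T_i(\bm G_i^2)-T$ from below by \eqref{eq.conc} and from above by \eqref{eq.nodescent}. This gives
\begin{equation}\label{eq.key}
\nu_i\Delta_i^2+T\Big(1-\frac{s_i}{m_i}\Big)\leq\sqrt D\,\Delta_i(1+\Delta_i)\prod_{l\neq i}\|\bm G_l\|_F+CD\Big(\Delta_i+\prod_{l\neq i}(1+\Delta_l)\Big).
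\end{equation}
Suppose the largest of the $\Delta_l$ is $\Delta_i\geq1$. By \eqref{eq.frob}, the right side is at most
\[
C\Delta_i^2\big(\sqrt D\,N^{5(I-1)/8}+DN^{5(I-3)/8}\big)=o(\nu_i\Delta_i^2),
\]
which is impossible. So all $\Delta_l<1$, and $\|\bm G_l\|_F^2=s_l+\Delta_l^2\leq2s_l$. For every $i$, \eqref{eq.key} then gives
\[
T(1-s_i/m_i)\leq C\Delta_i\sqrt{D\nu_i}-\nu_i\Delta_i^2+CD\leq C'D .
\]
If $m_i>s_i$, the left side is at least $T/N\geq cN^{I-1}$. This exceeds $C'D$ because $I\geq3$.
\end{proof}

\subsection{Existence of an anchor}
For setting (b), put $\varepsilon=1/(50I)$ and $k_i=\lceil(1-\varepsilon)M_i\rceil$. With probability at least $1-e^{-cN}$, every $\bm H_i$ has the following properties.
\begin{itemize}
\item[1)] $\|\bm H_i\|\leq C$, and every submatrix of at most $k_i$ columns has least singular value at least $c$.
\item[2)] Every $M_i\times M_i$ minor has modulus at least $e^{-CN}$.
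\item[3)] If $\bm z$ is a unit null vector supported on $M_i+1$ indices, then for any $q$ of these indices, $\prod|z_j|^2\geq e^{-CN}N^{-q}$.
\end{itemize}
The norm bound is standard. For the other claims we take a union bound over at most $2^N$ column sets, writing $M=M_i$.

For 1), a fixed unit vector satisfies $\|\bm H_i\bm v\|\leq2c$ with probability at most $(Cc)^{2M}$. A net of $(C/c)^{2k_i}$ points suffices, and $M-k_i\geq\varepsilon\rho N/2$. So a small $c$ works.

For 2), the squared modulus of a minor is distributed as $N^{-M}$ times a product of independent Gamma variables of shapes $1,\dots,M$. So the reciprocal of the modulus has mean at most $C^M(N^M/M!)^{1/2}\leq e^{CN}$, and Markov's inequality applies.

For 3), $\bm z$ is distributed up to a phase as $\bm g/\|\bm g\|$ with $\bm g\sim\mathcal{CN}(\bm0,\bm I_{M+1})$. We have $\mathbb E\prod_j|g_j|^{-1}=\pi^{(M+1)/2}$ and $\mathbb Ee^{\|\bm g\|^2/2}=2^{M+1}$. Markov's inequality gives $\prod_jN|z_j|^2\geq e^{-CN}$ over the whole support. Any omitted factors have product at most $\exp(\sum_jN|z_j|^2)=e^N$.

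We also assume $\|\bm\xi\|^2+\|\bm w\|^2\leq4\bar M$, which fails with probability at most $e^{-cN}$. Then $L_0\leq C\bar M$ in setting (b), by \eqref{eq.level}.

\begin{lemma}\label{lem.anchor}
On the events above, the tuple \eqref{eq.G} of any subsequence as in Lemma~\ref{lem.limit}, rescaled so that $\tr\bm G_i=s_i$, is anchored.
\end{lemma}
\begin{proof}
The rescaled matrices belong to the sets $\mathcal G_i$. Suppose first that some mode $a$ is identified, which is always so in setting (a). By \eqref{eq.upper}, $\sum_jT_a(\bm e_j\bm e_j^\h)\leq CN^I$. So at least half of these terms are at most $2CN^I/s_a$. For these $j$, \eqref{eq.slice} gives $[\bm G_a]_{jj}\geq T/(4CN^I)$. Hence \eqref{eq.anchor} holds with a coordinate projection.

It remains to treat setting (b) with all modes full. Then $\bS^\circ$ is nonsingular, so the limit is a stationary point of the cost with $\sigma=0$, with value at most $C\bar M$. Write it as $\theta\otimes_i\bg_i$, with factors scaled so that $\bm G_i=\bm U_i^\h\bS_i^{-1}\bm U_i$ has trace $s_i$. With $\ell_i=M_i^{-1}\log|\bS_i|$, the cost is $\bar M(\log\theta+\sum_i\ell_i)+T/\theta$. Stationarity in $\theta$ and the bound on the value give
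\begin{equation}\label{eq.theta}
T=\theta\bar M,\qquad \log\theta+\sum_i\ell_i\leq C .
\end{equation}

Let $\cB$ index the $\lfloor s_i/2\rfloor$ largest entries of $\bg_i$, and let $\tau_i$ be the smallest of them. With $\bS_{\cB}=\sum_{j\in\cB}\gamma_{ij}\bm h_{ij}\bm h_{ij}^\h$, we have $\bS_i\preceq\bS_{\cB}+C\tau_i\bm I$. Hence $\bS_i^{-1}\succeq\bm\Pi_{\cB}^\perp/(C\tau_i)$. Apply property 1) to $\cB$ together with $\lceil s_i/4\rceil$ indices of $\cS_i\setminus\cB$. It shows that $\bm U_i^\h\bm\Pi_{\cB}^\perp\bm U_i$ has $\lceil s_i/4\rceil$ eigenvalues of size at least $c$. Thus
\[
\bm G_i\succeq(c/\tau_i)\bm P_{i,\cB},
\]
and taking traces gives $\tau_i\geq c$. If $\theta\tau_i\leq N^{1/5}$ for some $i$, then \eqref{eq.anchor} follows from \eqref{eq.theta}.

So assume that $\theta\tau_i>N^{1/5}$ for all $i$. We claim that
\begin{equation}\label{eq.ell}
\ell_i\geq(1-\varepsilon)\log\tau_i-5\varepsilon\log N-C .
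\end{equation}
Since $\tau_i\geq c$ and $(1-\varepsilon)I\geq1$, the claim yields
\[
\log\theta+\sum_i\ell_i\geq\log(\theta\min_i\tau_i)-\tfrac1{10}\log N-C\geq\tfrac1{10}\log N-C .
\]
This contradicts \eqref{eq.theta}, so it only remains to prove \eqref{eq.ell}.

Fix $i$, and let $\gamma_{(1)}\geq\gamma_{(2)}\geq\cdots$ be the entries of $\bg_i$. Define $\bm X\succeq0$ by $\tr(\bm X\bm A)=M_iT_i(\bm A)/T$ for all $\bm A$. By \eqref{eq.upper} and \eqref{eq.theta},
\[
\tr\bm X\leq CN/\theta\leq CN^{4/5}\tau_i .
\]
Put $\bm Z=\bm\Gamma_i\bm H_i^\h\bS_i^{-1}\bm U_i$ and $p_j=\gamma_{ij}\bm h_{ij}^\h\bS_i^{-1}\bm h_{ij}$, so that $\sum_jp_j=M_i$. Stationarity in $\gamma_{ij}$ reads $\gamma_{ij}p_j=[\bm Z\bm X\bm Z^\h]_{jj}$. By property 1),
\[
\sum_{j\in\cB}p_j\geq\tr\big(\bS_{\cB}(\bS_{\cB}+C\tau_i\bm I)^{-1}\big)\geq cN,
\]
so $\|\bm Z\bm X^{1/2}\|_F^2\geq cN\tau_i$. Let $\bm W=[\bm e_j]_{j\in\cS_i}-\bm Z$. Then $\bm H_i\bm W=\bm0$ and $\|\bm W\bm X^{1/2}\|_F^2\geq cN\tau_i$. By property 1), a null vector keeps a constant fraction of its norm when any $k_i$ entries are deleted. Deleting the rows of $\bm W\bm X^{1/2}$ that belong to the $k_i$ largest hyperparameters gives $cN\tau_i\leq2M_i\gamma_{(k_i)}+2\tr\bm X$. Thus
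\begin{equation}\label{eq.bulk}
\gamma_{(k_i)}\geq c\tau_i .
\end{equation}

Next, $\|\bm W\|^2\geq\|\bm W\bm X^{1/2}\|_F^2/\tr\bm X\geq1$. So the column $\bm v$ of $\bm W$ belonging to some $j_0\in\cS_i$ has $\|\bm v\|^2\geq1/N$. Since $\bm Z^\h\bm\Gamma_i^\dagger\bm Z=\bm G_i$, we have $|v_j|^2\leq N\gamma_{ij}$ for $j\neq j_0$. By the URP, $\bm v$ has more than $M_i$ non-zero entries. Choose a set $\mathcal A$ of $M_i$ of them that maximizes the modulus of the corresponding minor of $\bm H_i\diag(\bm v)$.

For $l\in\supp(\bm v)\setminus\mathcal A$, let $\bm z^l$ be the null vector supported on $\mathcal A\cup\{l\}$ with $z^l_l=v_l$. Cramer's rule and maximality give $|z^l_j|\leq|v_j|$ for all $j$. Also $\bm v=\sum_l\bm z^l$, because the difference is a null vector supported on $\mathcal A$. Hence some $\bm z^l$ has norm at least $\|\bm v\|/N$. After normalization, it satisfies $|z_j|^2\leq N^4\gamma_{ij}$ on at least $M_i$ indices of its support.

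Among $M_i$ such indices, apply property 3) to the $q=M_i-k_i\leq\varepsilon M_i$ with the smallest hyperparameters. We obtain
\begin{equation}\label{eq.last}
\prod_{k_i<k\leq M_i}\gamma_{(k)}\geq e^{-CN}N^{-5q}.
\end{equation}
Property 2) gives $|\bS_i|\geq e^{-CN}\prod_{k\leq M_i}\gamma_{(k)}$. Together with \eqref{eq.bulk}, \eqref{eq.last}, and $\tau_i\geq c$, this proves \eqref{eq.ell}.
\end{proof}

\subsection{Comparing accumulation points}
Proposition~\ref{prop.em} may supply a different accumulation point for each mode. The next lemma lets us compare these points. Its second part is a case of the classical finiteness of generic stabilizers \cite{ave}, and we include a direct proof.

\begin{lemma}\label{lem.rigid}
For fixed $\bm H$ and $\bm w$, almost every $\bm\xi$ has the following properties.
\begin{itemize}
\item[1)] For all but finitely many $\sigma>0$, the vector $\bm p=\bm U^\h\Sy^{-1}\bm y$ takes finitely many values on the stationary points.
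\item[2)] If positive definite matrices satisfy $(\otimes_i\bm G_i)\bm\xi=(\otimes_i\bm G_i')\bm\xi$, then each $\bm G_i'$ is a multiple of $\bm G_i$.
\end{itemize}
\end{lemma}
\begin{proof}
1) We use three facts from \cite{bcr}: a semi-algebraic set is a finite union of smooth semi-algebraic manifolds, it has finitely many connected components, and first-order formulas in semi-algebraic conditions define semi-algebraic sets.

Fix $\sigma$. The pairs $(\bm\xi,\{\bg_i\})$ with $\{\bg_i\}$ stationary form a semi-algebraic set. Split it into finitely many such manifolds, on each of which the supports are constant. On each of them, stationarity gives $\mathrm d\cL=2\operatorname{Re}(\bm p^\h\mathrm d\bm\xi)$. Taking the exterior derivative shows that any tangent vectors $V,V'$ satisfy
\[
\operatorname{Re}\big(\mathrm d\bm p(V)^\h\,\mathrm d\bm\xi(V')\big)=\operatorname{Re}\big(\mathrm d\bm p(V')^\h\,\mathrm d\bm\xi(V)\big).
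\]
By Sard's theorem, almost every $\bm\xi$ is a regular value of the projection from each manifold. If $V$ is tangent to the fiber over such a value, then $\mathrm d\bm\xi(V)=\bm0$ while $\mathrm d\bm\xi(V')$ is arbitrary. So $\mathrm d\bm p(V)=\bm0$, and $\bm p$ is constant on each of the finitely many components of the fiber.

The pairs $(\bm\xi,\sigma)$ for which $\bm p$ takes infinitely many values form a semi-algebraic set, since a semi-algebraic set is infinite exactly when it has a non-isolated point. By Fubini's theorem, its section at almost every $\bm\xi$ is a null subset of $\mathbb R$. Being semi-algebraic, this section is finite.

2) Consider the tensors that, in some product basis, have a zero block of size $q_1\times\dots\times q_I$. They form a set of complex dimension at most $\sum_iq_i(s_i-q_i)+\bar s-\prod_iq_i$. So for almost every $\bm\xi$, every zero block in every product basis satisfies
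\begin{equation}\label{eq.block}
\prod_iq_i\leq\sum_iq_i(s_i-q_i)\leq IN^2 .
\end{equation}
The matrices $(\bm G_i')^{-1}\bm G_i$ are diagonalizable with positive eigenvalues. In their product eigenbasis, a coordinate of $\bm\xi$ vanishes unless the corresponding eigenvalues have product one.

Let $\lambda_i$ be a median eigenvalue in mode $i$. If $\prod_i\lambda_i\neq1$, there is a zero block with all $q_i\geq s_i/2$, contradicting \eqref{eq.block}. So $\prod_i\lambda_i=1$. If mode $i$ has $q$ eigenvalues above $\lambda_i$, there is a zero block with $q_i=q$ and $q_l\geq s_l/2$ for $l\neq i$. Hence $q\leq C$, and the same holds below $\lambda_i$. Thus each $\lambda_l$ has multiplicity at least $s_l-C$.

An eigenvalue different from $\lambda_i$ would now give a zero block with $q_i=1$ and $q_l\geq s_l-C$ for $l\ne i$. The first inequality in \eqref{eq.block} would read $cN^{I-1}\leq CN$, which is false.
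\end{proof}

\subsection{Completion of the proof}
The events above hold together with probability at least $1-e^{-cN}$, and they do not depend on the starting point. Fix a starting point. At a given $\sigma$, call a point a \emph{candidate} if it is an accumulation point of some run of AM-KroSBL, or a KKT point whose cost is at most that of the starting point. By Proposition~\ref{prop.em}, any sequence of candidates with $\sigma\to0$ is admissible. Take a subsequence as in Lemma~\ref{lem.limit} whose members are all of the same kind.

We claim that its limit satisfies \eqref{eq.nodescent} in every mode $i$. For KKT points, this is Lemma~\ref{lem.kkt}. For accumulation points, Proposition~\ref{prop.em} supplies a second admissible sequence, lying in the same sets $\Omega$, along which $\sum_{j\in\cS_i}\partial_{ij}\cL\geq0$. Pass to a further subsequence and denote its limiting data by $\bm G_l'$ and $m_l'$. These data satisfy \eqref{eq.nodescent} in mode $i$.

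Since $\Omega$ is connected, Lemma~\ref{lem.rigid} shows that $\bm p$ is constant on $\Omega$ for small $\sigma$. By \eqref{eq.signal}, $(\otimes_l\bm G_l)\bm\xi=(\otimes_l\bm G_l')\bm\xi$. So each $\bm G_l'$ is a multiple of $\bm G_l$.

To compare the ranks, consider $\max_{j\notin\cS_l}\gamma_{lj}$. Along a subsequence as in Lemma~\ref{lem.limit}, it is $O(\sigma^2)$ if mode $l$ is identified and bounded away from zero if mode $l$ is full. Hence, for small $\sigma$, it equals $\sigma$ nowhere on $\Omega$. By connectedness, it stays on one side of $\sigma$ throughout $\Omega$. So $m_l'=m_l$, and the claim follows from the scale invariance of \eqref{eq.nodescent}.

Lemmas~\ref{lem.anchor} and \ref{lem.core} now show that every mode is identified. This gives i) along the subsequence, with exact supports if $\|\bm w\|<1$. It also gives $\bm\Pi\to\bm U\bm U^\dagger$. Since $\bm H\bm\mu=\bm\Phi\bm y=\bm U\bm\xi-\sigma^2\bm u+\sigma\bm\Phi\bm w$, we have
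\[
\sigma^{-1}\bm H(\bm\mu-\bm x_{\mathsf{or}})=(\bm\Phi-\bm U\bm U^\dagger)\bm w+o(1).
\]
By \eqref{eq.phi} and \eqref{eq.conc}, the squared norm of this vector is eventually at most $CD$; for $\|\bm w\|<1$ the bound is immediate. For $J\notin\cS$, we have $\gamma_J\leq K\sigma^2$, so $\mu_J=\gamma_J\bm h_J^\h(\bm u+\sigma\Sy^{-1}\bm w)=O(\sigma)$. As $\bm H(\bm\mu-\bm x)=O(\sigma)$ and $\bm U$ is injective, $\|\bm\mu-\bm x\|\leq K\sigma$.

If no pair $\sigma_0,K$ worked for all candidates, there would be a sequence whose $k$th member has $\sigma\leq1/k$ and violates one of these conclusions with $K=k$. This contradicts what we have just shown. So i) and ii) hold for all candidates, with exact supports if $\|\bm w\|<1$.

Finally, let $\|\bm w\|<1$. All candidates have support $\cS$, and their vectors $\log\bg_{\cS}$ lie in a fixed ball of the linear space formed by the logarithms of positive Kronecker products on $\cS$. Put $\bm B=(\bm U^\h\bm U)^{-1}$ and $\bm\xi_\sigma=\bm\xi+\sigma\bm U^\dagger\bm w$. Up to a term independent of the hyperparameters, the cost on this support is
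\[
\log|\diag(\bg_{\cS})+\sigma^2\bm B|+\bm\xi_\sigma^\h\big(\diag(\bg_{\cS})+\sigma^2\bm B\big)^{-1}\bm\xi_\sigma .
\]
As $\sigma\to0$, this function of $\log\bg_{\cS}$ converges with two derivatives, uniformly on the ball, to $\sum_{J\in\cS}(\log\gamma_J+|\xi_J|^2/\gamma_J)$. The limit has a positive definite Hessian, since almost surely no $\xi_J$ vanishes. So for small $\sigma$ the cost is strictly convex on the ball, and there is at most one candidate.

A global minimizer exists by coercivity, and every global minimizer is a candidate. So is every accumulation point of the bounded sequence of iterates. They all coincide, which proves iii) and completes the proof of Theorem~\ref{thm.minima}. \hfill$\square$

\end{document}
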